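\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\pr}{\mathrm P}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ve}{\varepsilon}

\title{Attainable Field Distributions in On-Line Learning with
Restricted Gaussian Training Sets and Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider on-line learning from $p=\alpha N$ Gaussian examples in $N$
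dimensions, labelled by a possibly noisy perceptron and read a bounded
number of times in a fixed order. The learner may be any algorithm that
keeps $o(N^2)$ bits between examples and returns a weight vector. For
$N\to\infty$ we determine all the overlaps and joint distributions of
student and teacher fields that such learners can produce. They are
described by explicit equations for a single example, and each is approached,
in the same number of passes, by a local rule with finitely many weight
vectors. For random labels this gives, as a stochastic control problem,
the exact load up to which these learners can approximately satisfy
margin constraints. The description extends, with error $O(L^{-1/13})$,
to $L$ fixed blocks of examples drawn at random with replacement.
Independent sampling of single examples is not covered.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

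When a student network returns to examples it has seen before, its fields
on those examples cease to be Gaussian. Coolen and Saad (1998) therefore
proposed to describe learning from $p=\alpha N$ examples by three objects:
the squared length $Q$ of the student vector, its overlap $R$ with the
teacher, and the joint distribution $P$ of student and teacher fields on
the training set. Both the training and the generalization error follow
from these. Their simulations showed that different rules produce very
different shapes for $P$, and their aim was one macroscopic theory for
arbitrary rules. The closure they used is approximate. Exact results have
since been obtained along three lines.
\begin{itemize}
\item {\em The evolution under a given rule.} This is known for Hebbian
learning (Rae et al, 1999), for general on-line rules by generating
functionals (Heimel and Coolen, 2001), and rigorously for gradient flow
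and stochastic gradient descent (Celentano et al, 2021; Fan and Wang, 2026).
\item {\em The best rule of a given form.} Kinouchi and Caticha (1992)
optimized one-pass local rules. Approximate message passing has the least
estimation error among first order methods (Celentano et al, 2020;
Montanari and Wu, 2022), and has streaming and partial-update versions
(Manoel et al, 2017; Rossetti et al, 2024). Field distributions reached by
message passing without a teacher were studied by El Alaoui and Sellke
(2022) and Montanari and Zhou (2024). Huang et al (2026) express
algorithmic thresholds of perceptrons by stochastic control. The
impossibility results that we know in this line assume that the algorithm
is a first order method or depends stably on the data.
\item {\em The price of limited memory.} Here the algorithm is arbitrary
(Raz, 2016; Sharan et al, 2019; Dagan et al, 2019; OpenAI, 2026). These
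results bound the order of magnitude of the memory or sample size needed
for a task. They do not give macroscopic observables at finite $\alpha$.
\end{itemize}

In this paper we ask which states $(Q,R,P)$ can be reached in a given time
by {\em any} on-line algorithm. The learner may be discontinuous and may
compute for as long as it likes. We require only that its memory be
$o(N^2)$ bits, which prevents it from storing the training set. For Gaussian
inputs, binary labels and a bounded number of passes in a fixed order, we
answer the question exactly. The attainable states are those of a process
for one example, subject to one quadratic constraint, and local rules
approach all of them without extra passes. Thus the optimum of any bounded
continuous function of $(Q,R,P)$ over these algorithms, convex or not, is
its optimum over local rules. To our knowledge no such description was
available without an assumption on the form or stability of the algorithm.

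Our setting differs from that of Coolen and Saad in two respects. The inputs
are Gaussian rather than binary. Also, we can treat sampling with replacement
only when it is applied to fixed blocks, each an arbitrarily small fraction
of the training set, and not to single examples.

Section 2 gives the macroscopic laws, states the main theorem and constructs
the local rules. Section 3 extracts finitely many fields from an arbitrary
learner, using a linear-algebraic version of the density-restoring partitions
of communication complexity (G\"o\"os et al, 2016, 2017). Section 4 calculates
the statistics of these fields and completes the proof. In section 5, which
can be read directly after section 2, we test the laws on Hebbian learning
and apply them to optimal generalization and to random labels.

\section{From Microscopic Algorithms to Macroscopic Laws}

\subsection{Definitions}

The teacher $B$ is uniform on the unit sphere of $\RR^N$. The inputs
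$\xi^1,\ldots,\xi^p$ are independent standard Gaussian vectors, forming the
rows of a matrix $X$, and $p/N\to\alpha\in(0,\infty)$. Given the teacher fields
$y^\mu=B\cdot\xi^\mu$, the labels $T^\mu\in\{-1,1\}$ are independent with
probabilities $\ell(T|y^\mu)$. Any measurable $\ell$ is allowed, including
the noise-free teacher $T=\mathrm{sgn}(y)$ and random labels $\ell=\frac12$.

The training set is divided into $L$ fixed blocks of $n=p/L$ examples,
with input matrices $X_1,\ldots,X_L$. A {\em schedule} is a sequence of blocks
$a_1,\ldots,a_K$, chosen independently of the data. At step $k$ the examples
of block $a_k$ are shown one after another. We write
\[
\delta=\alpha/L,\qquad \Theta_a=\{k: a_k=a\},\qquad
j\prec k \iff j<k \mbox{ and } a_j\neq a_k .
\]
In the usual time unit of $N$ presentations the schedule has duration
$K\delta$.

A {\em learner with memory $M$} has a state in $\{0,1\}^M$. At each presentation
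the state is replaced by a measurable function of the old state, the example,
its label, the time and a random seed independent of the data and teacher.
The output $J\in\RR^N$ is a function of the final state and the seed. Its
macroscopic state is $\Omega=(Q,R,P)$, where $Q=|J|^2$, $R=J\cdot B$, and $P$
is the empirical law of $(J\cdot\xi^\mu,y^\mu,T^\mu)$. We use the distance
\[
\dist(\Omega,\Omega')=|Q-Q'|+|R-R'|+\sup_f\Big|\int f\,dP-\int f\,dP'\Big| ,
\]
where $f$ is 1-Lipschitz and $|f|\le1$.

\subsection{The Macroscopic Laws}

Let $y$ be standard Gaussian and let $T$ have law $\ell(\cdot|y)$. Independently,
let $z_1,\ldots,z_K$ be standard Gaussian in $\RR^2$, let $\upsilon$ be uniform
on $[0,1]$, and let $a$ be a uniform block label. Brackets denote averages
over these variables. A {\em response} is a sequence of square integrable
$\RR^2$-valued functions $\psi_k$. It defines vectors $r_k\in\RR^2$ and fields
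$h_k$ recursively:
\begin{equation}
\begin{gathered}
\psi_k=\psi_k\big(T,\upsilon,(h_j)_{j\prec k}\big),\qquad
S_k=y-\sum_{j\prec k}r_j\cdot z_j,\\
r_k=\sqrt\delta\,\bra\psi_kS_k\ket,\qquad h_k=r_ky+z_k .
\end{gathered}
\label{eq:law}
\end{equation}
The response is {\em admissible} if, for every block $b$ and all $c_k\in\RR^2$,
\begin{equation}
\Big\bra\Big(\sum_{k\in\Theta_b}c_k\cdot\psi_k\Big)^2\Big\ket
\le\sum_{k\in\Theta_b}|c_k|^2 .
\label{eq:budget}
\end{equation}
An admissible response and any coefficients $c_1,\ldots,c_K\in\RR^2$ define
\begin{equation}
\begin{gathered}
R=\sum_kc_k\cdot r_k,\qquad Q=R^2+\sum_k|c_k|^2,\\
x=Ry+\sum_kc_k\cdot z_k+\frac1{\sqrt\delta}\sum_{k\in\Theta_a}c_k\cdot\psi_k ,
\end{gathered}
\label{eq:output}
\end{equation}
with $P$ the law of $(x,y,T)$. Let $\cA$ be the set of all states $(Q,R,P)$
obtained in this way. The first two terms of $x$ make up the field of an
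unseen example. The third is the imprint left by the presentations of the
example itself.

\begin{theorem}
For $\alpha,t>0$ there is a constant $C=C(\alpha,t)$ with the following
property. Fix $\ell$ and a schedule with $K\delta\le t$ and
$|\Theta_a|\le\log L$ for all $a$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] For all learners with $M=o(N^2)$ and $|J|\le1$, the probability
that $\dist(\Omega,\cA)>CL^{-1/13}$ tends to zero.
\item[(b)] For every $\Omega_0\in\cA$ and $\ve>0$ there is a local rule, of the
form (\ref{eq:rule}) below and with $M=O(N\log N)$, for which the probability
that $\dist(\Omega,\Omega_0)>\ve$ tends to zero.
\end{enumerate}
\end{theorem}

Reading single examples $m$ times in a fixed order is a schedule for every
$L$, namely $1,\ldots,L$ repeated $m$ times. (To make $p$ divisible by $L$,
add or drop fewer than $L$ examples which the learner ignores.) Let
$\cA^{(m)}$ be the closure of the union over $L$ of the corresponding sets
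$\cA$. Since $L$ is now arbitrary, the error term disappears.

\begin{corollary}
For learners making a fixed number $m$ of passes in a fixed order, with
$M=o(N^2)$ and $|J|\le1$, we have $\dist(\Omega,\cA^{(m)})\to0$ in
probability. Every point of $\cA^{(m)}$ is attained to any accuracy by a
local rule in $m$ passes.
\end{corollary}

\subsection{Realization by Local Rules}

We prove part (b). Put $f_k=\delta^{-1/2}1[a=a_k]\,\psi_k$ and
$G_{kj}=\alpha\bra f_kf_j^\top\ket$. Condition (\ref{eq:budget}) says that
$G'=1-G$ is positive semidefinite. Let $\nu_1,\ldots,\nu_K$ be $N\times2$
matrices whose joint rows are independent centred Gaussian vectors of
covariance $G'/N$, and give each example its own seed $\upsilon^\mu$. During
step $k$ the learner accumulates the pair of weight vectors
\begin{equation}
w_k=\nu_k-\sum_{j\prec k}w_j\Lambda_{kj}^\top
+\frac1{N\sqrt\delta}\sum_{\mu\in\,\mathrm{block}\ a_k}
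\xi^\mu\,\psi_k\big(T^\mu,\upsilon^\mu,(w_j^\top\xi^\mu)_{j\prec k}\big)^\top ,
\label{eq:rule}
\end{equation}
where $\Lambda_{kj}=\alpha\bra\partial f_k/\partial h_j\ket$. It returns
$J=\sum_kw_kc_k$.

We use the state evolution theorem for message passing (Javanmard and
Montanari, 2013; Berthier et al, 2020) in the following form. Let $A$ be a
standard Gaussian $p\times N$ matrix, independent of the $\nu_k$ and of the
row marks $(a,y,T,\upsilon)$. Iterate
\[
\tilde w_k=\nu_k+N^{-1}A^\top f_k
-\alpha\sum_{j<k}\tilde w_j\bra\partial f_k/\partial z_j\ket^\top,\qquad
z_k=A\tilde w_k-f_k ,
\]
where each row of $f_k$ is a fixed Lipschitz function of the marks and the
earlier $z_j$ in that row. Then the empirical law of the rows converges in
probability, with its second moments. In the limit law $\bra\cdot\ket$ the
$z_k$ are centred, Gaussian and independent of the marks, and
\[
\bra z_kz_j^\top\ket=\alpha\bra f_kf_j^\top\ket+G'_{kj}
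=\lim\tilde w_k^\top\tilde w_j .
\]

Suppose first that the $\psi_k$ are bounded and smooth, with bounded
derivatives. Write $X=yB^\top+A$. On $B^\perp$ the matrix $A$ is standard
Gaussian and independent of the marks. Assume inductively that
$w_j^\top B\to r_j$ for $j<k$. Since $\|X\|=O(\sqrt N)$, replacing these
overlaps by their limits changes $w_k$ by $o(1)$. The projection of
(\ref{eq:rule}) on $B^\perp$ then becomes the iteration above, with covariance
$G+G'=1$. The projection on $B$ gives
\[
w_k^\top B\to\alpha\bra f_ky\ket-\sum_{j\prec k}\Lambda_{kj}r_j
=\alpha\bra f_kS_k\ket=r_k ,
\]
by Gaussian integration by parts. This proves (\ref{eq:output}).

For a general response keep $G'$, and run the rule with smooth approximations
$\hat\psi_k$ and their own coefficients $\Lambda_{kj}$. The same calculation
gives a limit state, with perturbed covariances and overlaps. Now let
$\hat\psi_1\to\psi_1$, then $\hat\psi_2\to\psi_2$, and so on, each in $L^2$ of
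the law (\ref{eq:law}). When the turn of $k$ comes, the arguments of
$\hat\psi_k$ have exactly this law. Hence $r_k$ and the covariances of
$z_1,\ldots,z_k$ converge to their values in (\ref{eq:law}). The later
parameters vary continuously, since the later functions are fixed and smooth.
The iterated limit is therefore $\Omega_0$. Finally, by Lipschitz continuity,
$O(\log N)$ bits suffice for each of the $2KN$ weights. \qed

\section{Reduction to Canonical Fields}

We turn to part (a). For each $N$ we fix a seed for which the probability
in (a) is at least its average, so that the learner is deterministic. We
allow it to know all labels from the start and to see a whole block at once.
We may assume that $L$ is large. Constants $C$ depend only on $\alpha$ and $t$,
and
\[
d=\log L,\qquad \chi=(1+2\sqrt\delta)^2,\qquad
\Sigma_a=X_a^\top X_a/(\chi N).
\]
With probability tending to one, $\|\Sigma_a\|\le1$ for all $a$. The orthogonal
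projection on a subspace $V$ is written $\pr_V$.

\subsection{Regular Cells}

Let $\gamma$ be the standard Gaussian measure on $n\times N$ matrices $Y$. A
{\em $V$-cylinder} is a set of positive measure defined by a condition on
$Y\pr_V$. A set $A$ has {\em deficiency at most $\Delta$ over $V$} if it lies
in a $V$-cylinder $Z$ with $\gamma(A)\ge e^{-\Delta}\gamma(Z)$. It is a
{\em $\lambda$-regular cell over $V$} if
\begin{enumerate}
\item[(i)] $Y\pr_V$ varies by at most $e^{-N}$ on $A$, in Euclidean norm;
\item[(ii)] for every subspace $U\perp V$, the law of $Y\pr_U$ under
$\gamma(\cdot|A)$ is at most $e^{\lambda\dim U}$ times its law under $\gamma$.
\end{enumerate}

\begin{lemma}
Let $A$ have deficiency at most $\Delta$ over $V$. Split it into at most $e^m$
measurable pieces and assign a subspace $W\supseteq V$ to each piece. Put
$\Delta'=\Delta+m+N+p$ and $\lambda=\sqrt{\Delta'}$. Outside an exceptional
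set of total measure at most $e^{-N-p}\gamma(A)$, every piece is a countable
disjoint union of $\lambda$-regular cells. Each cell has deficiency at most
$\Delta'$ over its own subspace $V'\supseteq W$, and
$\dim V'\le\dim W+\lambda$.
\end{lemma}

\begin{proof}
Let $Z$ be the cylinder for $A$, and let $E$ be a subset of one piece with
$\gamma(E)\ge e^{-\Delta'}\gamma(Z)$. Choose $V'\supseteq W$ of largest dimension
such that some $V'$-cylinder $Z'$ satisfies
\begin{equation}
\gamma(E|Z')\ge\exp\{\lambda(\dim V'-\dim W)-\Delta'\}.
\label{eq:greedy}
\end{equation}
The pair $(W,Z)$ qualifies. As the left side is at most one,
$\dim V'-\dim W\le\lambda$. If $Z'$ is cut into countably many cylinders, one
of them still satisfies (\ref{eq:greedy}), so we may assume that (i) holds
on $Z'$. The set $A'=E\cap Z'$ has deficiency at most $\Delta'$.

Let $U\perp V'$ be non-zero and let $Z''$ be a $U$-cylinder. Then $Z'\cap Z''$
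is a $(V'+U)$-cylinder of measure $\gamma(Z')\gamma(Z'')$. By maximality it
violates the corresponding inequality (\ref{eq:greedy}), which gives
$\gamma(A'\cap Z'')\le e^{\lambda\dim U}\gamma(A')\gamma(Z'')$. This is (ii).

Now take a maximal disjoint family of cells with the stated properties in
each piece. It is countable, and what remains of the piece has measure less
than $e^{-\Delta'}\gamma(Z)\le e^{-m-N-p}\gamma(A)$.
\end{proof}

\subsection{The Record of a Learner}

Fix $\ve\in(0,1)$, put $I=\lceil\ve^{-2}\rceil$, and fix integers
$i_1,\ldots,i_K\in\{0,\ldots,I\}$. For each label vector we build a current
cell for every block and a common growing subspace. Initially each cell is
$\{\|Y\|^2\le\chi N\}$, which is $1$-regular with deficiency at most $1$ over
$V_0=\{0\}$. Step $k$ consists of rounds $0,\ldots,i_k$. Each round applies
Lemma 1 to the cell of block $a=a_k$, and passes to the new cell containing
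$X_a$ and to its subspace.
\begin{itemize}
\item In round $0$ we split according to the memory state after step $k$.
The subspace $W$ is $V_{k-1}$ plus two new directions, and plus $J$ if $k=K$.
\item In a later round, with current subspace $V$, we split according to the
nearest point to $\Sigma_a|_V$ in an $\ve$-net of the linear maps $V\to\RR^N$ of
operator norm at most one. There are at most $(3/\ve)^{N\dim V}$ pieces. The
subspace $W$ is $V$ plus the range of the net point.
\end{itemize}
The subspace after the last round is $V_k$. The labels and the cells chosen up
to step $k$ form the {\em record} up to $k$. It has three properties.

First, the number of rounds is bounded, and each preserves the orders
$o(N^2)$ for deficiencies and $o(N)$ for dimensions. Hence all cells are
$\lambda$-regular and $\dim V_K\le N_0$, with deterministic $\lambda,N_0=o(N)$.

Second, for given labels the inputs that produce a given record form the
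product of the current cells. Indeed, given the earlier record, each round
examines one block only. This is where the block structure is used.

Third, the joint law of inputs and labels is at most $\gamma^{\otimes L}$ times
counting measure. So the probability that an exceptional set is met, for any
choice of the $i_k$, is $O(2^pe^{-N-p})$.

\subsection{Choice of Canonical Fields}

The record determines an orthogonal matrix $O$ whose first $\dim V_k$ columns
span $V_k$ and depend only on the record up to $k$. Write $B=O\tau$ and put
\[
v_k=|(1-\pr_{V_k})B|^2,\qquad \hat v=\sum_{i>N_0}\tau_i^2\le v_K .
\]
Under the {\em reference measure}, in which the inputs are Gaussian, $B$ is
uniform and the labels are summed over, $\tau$ is uniform and independent of
inputs and labels. Then $\hat v$ has the Beta law with parameters
$(N-N_0)/2$ and $N_0/2$, so the mean of $\hat v^{\,1-(N-N_0)/2}$ is $e^{o(N)}$.
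The true law has density $\prod_\mu\ell(T^\mu|y^\mu)\le1$ with respect to the
reference measure. Markov's inequality and a sum over the $2^p$ label vectors
give $\hat v\ge v_*=e^{-2\alpha-2}$ with probability tending to one.

Choose an $\ve$-net of the unit ball of $V_k\ominus V_{k-1}$, depending on the
record up to $k$, and list it with $\lfloor(3/\ve)^{N_0}\rfloor$ indices. A
{\em hint} consists of $i_1,\ldots,i_K$ and one index for each $k$, which
selects a net point $\hat J_k$. There are $e^{o(N)}$ hints. Put
$\hat J=\sum_k\hat J_k$.

\begin{lemma}
With probability tending to one there is a hint for which $\hat v\ge v_*$,
$|J-\hat J|\le K\ve$, and
\begin{equation}
|\pr_{V_k}\Sigma_{a_k}(1-\pr_{V_k})B|\le2\ve\qquad(k=1,\ldots,K).
\label{eq:orth}
\end{equation}
\end{lemma}

\begin{proof}
Choose the $i_k$ successively. Let $V^i$ be the subspace after round $i$ of
step $k$, if all $I+1$ rounds were run. For some $i<I$ we have
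$|(\pr_{V^{i+1}}-\pr_{V^i})B|\le\ve$. For every unit vector $e\in V^i$, the
vector $\Sigma_{a_k}e$ is within $\ve$ of $V^{i+1}$. These facts give
(\ref{eq:orth}) with $i_k=i$. Finally, $J\in V_K$, and we take $\hat J_k$
nearest to the component of $J$ in $V_k\ominus V_{k-1}$.
\end{proof}

Fix any hint, and suppose $\hat v\ge v_*$. Put
$\beta_k=(1-\pr_{V_k})B/\sqrt{v_k}$, so that $\beta_0=B$. Choose orthonormal
$e_k,e_k'\in V_k\ominus V_{k-1}$ whose span contains $\hat J_k$, with
\[
\beta_{k-1}=\sin\theta_k\,e_k+\cos\theta_k\,\beta_k,\qquad
\cos^2\theta_k=v_k/v_{k-1},\qquad 0\le\theta_k<\pi/2 .
\]
For fixed $\tau$, the quantities $e_k,e'_k,\theta_k$ and $\pr_{V_k}B$ depend only
on the record up to $k$. Define
\[
u_k=\cos\theta_k\,e_k-\sin\theta_k\,\beta_k,\qquad
\varrho_k=\sin\theta_k/\sqrt{v_k},\qquad r_k=(\varrho_k,0).
\]
The pair $(u_k,\beta_{k-1})$ is a rotation of $(e_k,\beta_k)$. Hence
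\begin{equation}
\{B,u_k,e_k':k\le K\}\quad\mbox{and}\quad\{\beta_K,e_k,e_k':k\le K\}
\label{eq:bases}
\end{equation}
are orthonormal bases of the same space. Substitution and induction give
\begin{equation}
u_k+\varrho_kB=\frac{e_k}{\cos\theta_k}+\varrho_k\pr_{V_{k-1}}B,\qquad
B-\sum_{j\le k}\varrho_ju_j=\frac{\beta_k}{\sqrt{v_k}} .
\label{eq:geometry}
\end{equation}
In particular $|r|^2=\sum_k|r_k|^2=1/v_K-1\le C$.

From now on $w_k$ denotes the matrix with columns $u_k+\varrho_kB$ and $e'_k$.
By (\ref{eq:geometry}), $w_1,\ldots,w_k$ span the same space as the $e_j,e_j'$
with $j\le k$. Thus, for suitable $c_k\in\RR^2$,
\begin{equation}
\hat J=\sum_kw_kc_k,\qquad \hat J\cdot B=\sum_kc_k\cdot r_k,\qquad
|\hat J|^2=(\hat J\cdot B)^2+\sum_k|c_k|^2 .
\label{eq:Jhat}
\end{equation}
The {\em canonical fields} of an example are $h_k=w_k^\top\xi$. We describe the
example by the ordered list $\sigma=(T,h_1,\ldots,h_K,y)$.

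\section{Calculation of the Field Statistics}

\subsection{Averaging over the Training Set}

Let $\varphi$ be the standard Gaussian density in one or two dimensions. For an
example in block $a$ put
\[
q_a^r(\sigma)=\varphi(y)\ell(T|y)\prod_{k\notin\Theta_a}\varphi(h_k-r_ky),\qquad
\bar q_a(\sigma)=\frac12\,\varphi(y)\prod_{k\notin\Theta_a}
\frac{e^{-|h_k|^2/4}}{4\pi}.
\]
The second density has one factor for $T$, one for each $h_k$ with
$k\notin\Theta_a$, and one for $y$. A {\em trial density} $q_a^*$ is obtained
by multiplying each factor by the exponential of a bounded Lipschitz function
of its own variable and of the entries before it in $\sigma$. These functions
are normalized so that each factor remains a probability density in its own
variable.

\begin{lemma}
Fix $\ve$ and trial densities $q_a^*$. With probability tending to one, every
hint with the properties in Lemma 2 satisfies
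\begin{equation}
\frac1N\sum_a\sum_{\mu\in\,\mathrm{block}\ a}
\log\frac{q_a^*(\sigma^\mu)}{q_a^r(\sigma^\mu)}
+\frac14\sum_k\zeta_k\le C\sqrt\delta+CK\ve ,
\label{eq:entropy}
\end{equation}
where $\zeta_k=\sin^2\theta_k\,[\,e_k\cdot(1-\Sigma_{a_k})e_k+\sin^2\theta_k]\ge0$.
\end{lemma}

\begin{proof}
Work first under the reference measure. Fix the hint, the labels, and $\tau$
with $\hat v\ge v_*$. Outcomes that leave the cells are given weight zero. To an
example in block $a$ assign the factors
\begin{equation}
\frac{q_a^*(h_k|T,h_{<k})}{\cos\theta_k\,\varphi(\xi\cdot e_k,\xi\cdot e'_k)}
\quad(k\notin\Theta_a),\qquad\quad
\frac{\sqrt{v_K}\;q_a^*(y|T,h_1,\ldots,h_K)}{\varphi(\xi\cdot\beta_K)} .
\label{eq:factors}
\end{equation}
By (\ref{eq:geometry}), each has mean one when the variables in its denominator
are standard Gaussian and the earlier projections of $\xi$ are fixed.

Let $H_k$ be the product of the factors of block $a_k$ for all steps between
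its previous presentation (or time zero) and step $k$. Condition on the record
up to $k-1$. The vectors $e_j,e'_j$ of these steps are then fixed. They are
orthogonal to the subspace over which the current cell of the block is
regular, and the earlier projections are fixed by (i), up to exponentially
small errors. On $\|Y\|\le N$ the Lipschitz constant of $\log H_k$ is
polynomial in $N$, so these errors cost at most a factor $2$. By the product
property and (ii), the conditional mean of $H_k$ is at most $2e^{2K\lambda}$.
Moreover, by (i), the record up to $k$ determines $H_k$ within a factor $2$.

Treat in the same way the factors of each block that come after its last
presentation, including those for $y$. Given the full record these $L$
products are independent, each with mean at most $2e^{(2K+1)\lambda}$. Integrate
them first, and then $H_K,\ldots,H_1$ in turn. The product $H$ of all the
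factors (\ref{eq:factors}) is seen to have mean at most $e^{o(N)}$.

Multiply $H$ by $\prod_\mu q^*(T^\mu)$ and sum over the labels. Then multiply by
$\hat v^{-N/2}1[\hat v\ge v_*]$ and integrate over $\tau$. The result is still
at most $e^{o(N)}$. We pass to the true law by dividing the integrand by
$\prod_\mu\ell(T^\mu|y^\mu)$, and apply Markov's inequality and a union bound
over the hints. With probability tending to one, every hint with
$\hat v\ge v_*$ has
\[
v_K^{-N/2}\,H\prod_\mu\frac{q^*(T^\mu)}{\ell(T^\mu|y^\mu)}\le e^{o(N)} .
\]
The Jacobians in (\ref{eq:factors}) multiply to
$\prod_{k\in\Theta_a}\cos\theta_k$ for one example, and hence to $v_K^{n/2}$ in
total. We rewrite the Gaussian denominators using the equality of the sums of
squares in the two bases (\ref{eq:bases}). This gives
\[
\sum_\mu\log\frac{q^*(\sigma^\mu)}{q^r(\sigma^\mu)}
+\frac12\sum_k\big(|X_{a_k}u_k|^2-|X_{a_k}e_k|^2\big)
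+\frac{N-n}2\log\frac1{v_K}\le o(N).
\]
The last two terms nearly cancel. Indeed, by (\ref{eq:orth}),
\[
|X_{a_k}u_k|^2-|X_{a_k}e_k|^2\ge
-\chi N\sin^2\theta_k\;e_k\cdot\Sigma_{a_k}e_k-C\ve N ,
\]
while
\[
C\ge\log\frac1{v_K}=-\sum_k\log\cos^2\theta_k
\ge\sum_k\big(\sin^2\theta_k+\tfrac12\sin^4\theta_k\big).
\]
Since $\chi-1\le C\sqrt\delta$ and $n/N\to\delta$, we obtain (\ref{eq:entropy}).
\end{proof}

\subsection{The Limit $N\to\infty$}

Suppose that $\dist(\Omega,\cA)>\ve_0$ with probability bounded away from zero
along a subsequence. We must show that $\ve_0\le CL^{-1/13}$.

Fix a countable family of bounded Lipschitz functions which suffices for the
Donsker--Varadhan formula for relative entropy, and form all the corresponding
trial densities. By a diagonal argument we can let $\ve\to0$ slowly, and select
for each $N$ a realization and a hint with the following properties. The
distance exceeds $\ve_0$, the conclusions of Lemma 2 hold, and
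(\ref{eq:entropy}) holds eventually for each of these trial densities. Also, in
each block the law of $(y,T)$ and the averages of $y^2$ and $\log\ell(T|y)$
converge to their population values.

Pass to a subsequence on which $r$, $c$ and the $\zeta_k$ converge, and on which
the empirical law of $\sigma$ in block $a$ converges weakly to a law $\PP_a$,
with mean $\EE_a$. This is possible because the second moments are bounded.
We may assume that they converge too. Let $\cE_a\ge0$ be the excess of the
limiting block average of $\sum_{k\notin\Theta_a}|h_k|^2$ over its $\PP_a$-mean.
By (\ref{eq:Jhat}) and $\|X\|=O(\sqrt N)$, the state $\Omega$ converges. In its
limit, $Q$ and $R$ are as in (\ref{eq:output}), $\sum_k|c_k|^2\le1$, and
\begin{equation}
P=\mbox{the law of }\Big(\sum_kc_k\cdot h_k,\,y,\,T\Big)
\mbox{ under }\frac1L\sum_a\PP_a .
\label{eq:limitP}
\end{equation}

For any $r\in(\RR^2)^K$ define a comparison law $\PP_a^r$, with mean $\EE_a^r$,
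as follows. Draw $T$, $y$ and $(h_k)_{k\notin\Theta_a}$ from $q_a^r$. Then draw
the $h_k$ with $k\in\Theta_a$ successively from the kernels
$\PP_a(dh_k|T,h_{<k})$, using an independent seed $\upsilon$. Put
\[
S_k^r=y-\sum_{j\prec k}r_j\cdot(h_j-r_jy).
\]
Let $D_a$ be the relative entropy of $\PP_a$ with respect to $\PP_a^r$, for the
limiting value of $r$.

\begin{lemma}
There is $\chi'$ with $1\le\chi'\le1+Cd\delta^{1/4}$ such that the variables
$\phi_k=\sqrt{\delta/\chi'}\,h_k$, $k\in\Theta_a$, satisfy (\ref{eq:budget}) under
$\PP_a$. Furthermore
\begin{equation}
\frac1L\sum_aD_a\le C\sqrt\delta,\qquad
\sum_k\big|r_k-\sqrt\delta\,\EE_{a_k}[\phi_kS_k^r]\big|^2\le Cd^2\sqrt\delta .
\label{eq:approx}
\end{equation}
\end{lemma}

\begin{proof}
Define $\bar\PP_a$ like $\PP_a^r$, with $\bar q_a$ in place of $q_a^r$. By the
chain rule and the Donsker--Varadhan formula, the supremum of
$\EE_a\log(q_a^*/\bar q_a)$ over our trial densities is the relative entropy of
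$\PP_a$ with respect to $\bar\PP_a$. Up to a constant, $\log(q_a^r/\bar q_a)$ equals
\[
\log\ell(T|y)-\sum_{k\notin\Theta_a}
\big(\tfrac14|h_k|^2-y\,r_k\cdot h_k+\tfrac12|r_k|^2y^2\big).
\]
Since $y^2$ is uniformly integrable, its block average tends to its
$\PP_a$-mean minus $\cE_a/4$. Hence (\ref{eq:entropy}) gives
\begin{equation}
\delta\sum_a\big(D_a+\tfrac14\cE_a\big)+\frac14\sum_k\zeta_k\le C\sqrt\delta .
\label{eq:master}
\end{equation}
This proves the first bound in (\ref{eq:approx}), and also
$\varrho_k^2\le C\delta^{1/4}$ for all $k$. For any $b_k\in\RR^2$,
\[
\frac1n\Big|X_a\sum_{k\in\Theta_a}w_kb_k\Big|^2
\le\frac{\chi N}n\Big(1+\sum_{k\in\Theta_a}\varrho_k^2\Big)
\sum_{k\in\Theta_a}|b_k|^2 .
\]
Fatou's lemma gives (\ref{eq:budget}), with
$\chi'=\chi(1+d\max_k\varrho_k^2)$.

At finite $N$, put $m_k=\sum_{j\in\Theta_{a_k},\,j\le k}\varrho_ju_j$. Then
$w_k^\top m_k=r_k$, and (\ref{eq:geometry}) gives
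$S_k^r=\xi\cdot(\beta_k/\sqrt{v_k}+m_k)$. By (\ref{eq:orth}),
\[
\frac1{\chi N}\sum_{\mu\in\,\mathrm{block}\ a_k}h_k^\mu S_k^{r,\mu}
=r_k-w_k^\top(1-\Sigma_{a_k})m_k+o(1).
\]
As $0\le\Sigma_a\le1$ in the matrix order, we have
$\varrho_j^2|(1-\Sigma_{a_j})u_j|^2\le C\zeta_j$. By (\ref{eq:master}), the squares
of the error terms sum in the limit to at most $Cd^2\sqrt\delta$.

It remains to replace block averages by $\PP_a$-means. Truncate $\sigma$ to a
large ball and apply Cauchy--Schwarz outside it. The block average of $|h_k|^2$
is at most $C/\delta$, and the part of the average of $(S_k^r)^2$ that escapes to
infinity is at most $C\cE_{a_k}$. The replacement therefore changes the left side
above by at most $C(\delta\cE_{a_k})^{1/2}$. The squares of these changes sum to
at most $Cd\sqrt\delta$. Replacing $\chi$ by $\sqrt{\chi'}$ costs a further
$Cd^2\sqrt\delta$.
\end{proof}

\subsection{Closure of the Macroscopic Laws}

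Lemma 4 is an approximate form of (\ref{eq:law}) and (\ref{eq:budget}). We now
construct an exact solution nearby. The kernels have no regularity, so we
transport the $\phi_k$ by a map which preserves (\ref{eq:budget}) automatically.

Fix a block and suppress its index. Let $\cF_j$ be generated by
$T,h_1,\ldots,h_j$. For $j\in\Theta$ let $j^-$ be the previous element of $\Theta$;
terms involving $j^-$ are omitted when there is none. Define
\[
\Pi_j=\EE[\,\cdot\,|\cF_j]-\EE[\,\cdot\,|\cF_{j^-}],\qquad
\omega_j^r=\Big(\frac{d\PP}{d\PP^r}\Big|_{\cF_j}\Big)^{1/2},
\]
and define $\Pi_j^r$ in the same way from $\EE^r$. The densities exist for all
$r$, since $D<\infty$ and the laws $\PP^r$ are mutually equivalent. Put
\[
\cK^rf=\sum_{j\in\Theta}\Pi_j^r\big(\omega_j^r\,\Pi_jf\big).
\]
Each of the two families of projections is mutually orthogonal, and multiplication
by $\omega_j^r$ is an isometry on $\cF_j$-measurable functions. So $\cK^r$ is a
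contraction from $L^2(\PP)$ to $L^2(\PP^r)$. We denote the norms of these spaces by
$\|\cdot\|$ and $\|\cdot\|_r$.

The function $\cK^r\phi_k$ is $\cF_k$-measurable and involves only $r_{<k}$.
Under $\PP^r$ it is a function of $T$, $\upsilon$ and $(h_j)_{j\prec k}$. We can
therefore define $r'$ recursively by
\[
r'_k=\Gamma_k(r'),\qquad
\Gamma_k(r)=\sqrt\delta\;\EE^r_{a_k}\big[(\cK^r\phi_k)S_k^r\big].
\]
Then $\psi_k=\cK^{r'}\phi_k$ is an admissible response, and it solves
(\ref{eq:law}) exactly, with $r'$ in place of $r$.

\begin{lemma}
For the limiting $r$ of section 4.2 we have $|r'-r|\le Cd\delta^{1/12}$.
\end{lemma}

\begin{proof}
Put $g_j^r=\EE^r[S_j^r|\cF_j]$. For $j\le k$ in $\Theta$ this also equals
$\EE^r[S_k^r|\cF_j]$, so that
\begin{equation}
\Gamma_k(r)=\sqrt\delta\sum_{j\in\Theta,\,j\le k}
\EE^r\big[\omega_j^r(\Pi_j\phi_k)(g_j^r-g_{j^-}^r)\big].
\label{eq:Gamma}
\end{equation}

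{\em Step 1: $\Gamma(r)$ is close to $r$.}
Write $f=\Pi_j\phi_k$, $S=S_k^r-g^r_{j^-}$, $\omega_j=\omega_j^r$ and
$\omega^2=d\PP/d\PP^r$. The $j$th term of the sum in (\ref{eq:Gamma}) is
$\EE^r[\omega_jfS]$. On the other hand, $\EE[\phi_kS_k^r]$ is the sum over $j$ of
$\EE^r[\omega^2fS]$. We claim that
\begin{equation}
\big|\EE^r[(\omega^2-\omega_j)fS]\big|\le C\|f\|\,(D^{1/6}+D^{1/2}).
\label{eq:compare}
\end{equation}
Assume $D>0$ and put $b=\min(D^{1/6},\frac12)$. Let $E$ be the event that $\omega$
or $\omega_j$ differs from $1$ by more than $b$. Squared Hellinger distance is at
most relative entropy, so $\PP^r(E)\le CD^{2/3}$. The quantity
$|\omega^2-\omega_j|$ is at most $4b(\omega+\omega_j)$ outside $E$, and at most
$(1+\omega)(\omega+\omega_j)$ everywhere. Since
$\|(\omega+\omega_j)f\|_r\le2\|f\|$, the left side of (\ref{eq:compare}) is at most
\[
2\|f\|\big(4b\|S\|_r+\|S1_E\|_r+\|S1_E\|\big).
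\]
Under $\PP^r$ the variable $S$ is a Gaussian variable of bounded variance minus a
conditional mean of it. Hence $\EE^re^{S^2/C}\le2$. By Cauchy--Schwarz and the
entropy inequality, the squares of the last two norms are at most
$C(D+\PP^r(E)^{1/2})$. This proves (\ref{eq:compare}). Sum over $j$, square, and sum
over $k$. With (\ref{eq:approx}) and Jensen's inequality we obtain
\begin{equation}
|\Gamma(r)-r|^2\le Cd^2\delta^{1/6}.
\label{eq:residual}
\end{equation}

{\em Step 2: a Lipschitz bound.}
Put $\Delta_k^2=\sum_{j\le k}|r'_j-r_j|^2$, and suppose $\Delta_{j-1}\le1$. Let
$p_j^r$ be the density of $\PP^r$ on $\cF_j$ with respect to $\PP^0$. Differentiate
along the segment from $r_{<j}$ to $r'_{<j}$, at fixed $\sigma$. With
$z_l=h_l-r_ly$ and $s_i=y\sum_{l\prec i}\dot r_l\cdot z_l$, we find for $i\le j$
in $\Theta$
\[
\dot p_j/p_j=\EE^r[s_j|\cF_j],\qquad
\dot S_i=\sum_{l\prec i}\dot r_l\cdot(r_ly-z_l),\qquad
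\dot g_i=\EE^r[\dot S_i|\cF_i]+\mathrm{Cov}^r(S_i,s_i|\cF_i).
\]
The kernels do not enter, as they are independent of $r$. The $L^4(\PP^r)$ norms of
$s_i$ and $\dot S_i$ are at most $C\Delta_{j-1}$, and that of $S_i$ is at most $C$.
Consequently $(g_j-g_{j^-})\sqrt{p_j}$ changes along the segment by at most
$C\Delta_{j-1}$ in $L^2(\PP^0)$. By (\ref{eq:Gamma}), there are functions $F_j$,
independent of $k$, with
\[
\Gamma_k(r')-\Gamma_k(r)=\sqrt\delta\sum_{j\in\Theta,\,j\le k}
\EE[\phi_k\,\Pi_jF_j],\qquad \|F_j\|\le C\Delta_{j-1}.
\]
Fix $m$ with $\Delta_{m-1}\le1$. For $k\le m$ the sum may be extended to all
$j\le m$ in $\Theta$, since $\Pi_j\phi_k=0$ for $j>k$. By duality, (\ref{eq:budget})
implies Bessel's inequality $\sum_{k\in\Theta}|\EE[\phi_kF]|^2\le\|F\|^2$. Apply it
to $F=\sum_{j\le m}\Pi_jF_j$, sum over the blocks, and use (\ref{eq:residual}):
\[
\Delta_m^2\le Cd^2\delta^{1/6}+C\delta\sum_{j\le m}\Delta_{j-1}^2 .
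\]
Since $K\delta\le t$, Gronwall's inequality gives $\Delta_m^2\le Cd^2\delta^{1/6}$.
For large $L$ this is below one, so the induction continues to $m=K$.
\end{proof}

\subsection{Conclusion of the Proof}

Let $\Omega'\in\cA$ be given by the response $\psi$ and the limiting coefficients
$c$. By Lemma 5 its values of $Q$ and $R$ are within $Cd\delta^{1/12}$ of the limiting
ones. For the field distribution put $U_a=\sum_{k\in\Theta_a}c_k\cdot h_k$. Lemma 4
gives $L^{-1}\sum_a\|U_a\|^2\le C$. In block $a$, the student fields of
(\ref{eq:limitP}) and of $\Omega'$ are respectively
\[
\sum_{k\notin\Theta_a}c_k\cdot h_k+U_a\qquad\mbox{and}\qquad
\sum_{k\notin\Theta_a}c_k\cdot h_k+\frac{\cK^{r'}U_a}{\sqrt{\chi'}}
+\sum_{k\in\Theta_a}c_k\cdot(r_k'y+z_k).
\]
The first is taken under $\PP_a$ and the second under $\PP_a^{r'}$. The last sum
has second moment at most $C/L$ after averaging over $a$.

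The Hellinger distance between these two laws, and hence their total variation
distance, is at most $b_a=\sqrt{D_a}+|r'-r|$. We have
\[
\cK^{r'}U-U=\sum_{j\in\Theta}\Big\{(\omega_j^{r'}-1)\Pi_jU
-\EE^{r'}\big[\omega_j^{r'}(1-\omega_j^{r'})\Pi_jU\,\big|\,\cF_{j^-}\big]\Big\},
\]
because $\EE^{r'}[(\omega_j^{r'})^2\Pi_jU|\cF_{j^-}]=0$. Integrate against the common
part $\PP_a\wedge\PP_a^{r'}$, whose restriction to $\cF_j$ is at most
$\min(1,\omega_j^{r'})\PP_a^{r'}$. By Cauchy--Schwarz, each of the two terms in braces
has absolute integral at most $b_a\|\Pi_jU_a\|$. Therefore
\[
\int|\cK^{r'}U_a-U_a|\;d(\PP_a\wedge\PP_a^{r'})\le2\sqrt d\;b_a\|U_a\| .
\]
Averaging over $a$, and using Lemmas 4 and 5, we conclude that
\[
\ve_0\le\lim\dist(\Omega,\Omega')\le Cd^{3/2}\delta^{1/12}\le CL^{-1/13}.
\]
This completes the proof of Theorem 1. \qed

\section{Tests and Applications}

In the first two subsections the teacher is noise-free, and
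$K=\lfloor t/\delta\rfloor$ blocks are drawn independently and uniformly. The
condition $|\Theta_a|\le\log L$ then holds with probability tending to one as
$L\to\infty$.

\subsection{Hebbian Learning}

At the first presentation of each block $a$ take $\psi_k=(T,0)$ and
$c_k=(\eta\sqrt\delta\,|\Theta_a|,0)$, and otherwise take zero. For $L\to\infty$ the
count $|\Theta_a|$ becomes a Poisson variable $m$ of mean $t/\alpha$, and
(\ref{eq:output}) gives
\[
R=\eta t\sqrt{2/\pi},\qquad Q-R^2=\eta^2(t+t^2/\alpha),\qquad
x=Ry+\sqrt{Q-R^2}\,z+\eta m\,\mathrm{sgn}(y),
\]
with $z$ standard Gaussian. This is the exact solution of Rae et al (1999) for zero
initial weights and learning rate $\eta$. It includes the Poisson fluctuations which
the closure of Coolen and Saad (1998) misses.

\subsection{Optimal Generalization}

Let $\Phi$ be the Gaussian distribution function, and define
\[
F(\rho)=(1+\rho)\int dz\,\varphi(z)\,
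\frac{\varphi(z\sqrt\rho)^2}{\Phi(z\sqrt\rho)\Phi(-z\sqrt\rho)} .
\]

\begin{corollary}
For a noise-free teacher and randomly drawn blocks, with $N\to\infty$ followed by
$L\to\infty$, the least generalization error attainable at time $t$ with memory
$o(N^2)$ is $\pi^{-1}\arctan(\rho(t)^{-1/2})$, where
\[
\frac{d\rho}{dt}=F(\rho)-\frac\rho\alpha,\qquad\rho(0)=0 .
\]
\end{corollary}

\begin{proof}
We optimize over $\cA$ by the orthogonalization argument of Montanari and Wu (2022).
The error is $\pi^{-1}\arccos(R/\sqrt Q)$. With $\rho_k=\sum_{j\le k}|r_j|^2$, we have
$R^2/Q\le\rho_K/(1+\rho_K)$, with equality at $c=r$. Let $g_k$ be the conditional mean
of $S_k$ given $T$ and $(h_j)_{j\prec k}$. A Gaussian integration gives
$\bra g_k^2\ket=F(\sum_{j\prec k}|r_j|^2)$. Along each $\Theta_a$ the $g_k$ form a
martingale. In particular $F$ is non-decreasing; it is also smooth, and
$F(\rho)\le1+\rho$.

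Let $k_a$ be the last presentation of block $a$ up to step $k$. By Bessel's
inequality this block contributes at most $\delta\bra g_{k_a}^2\ket$ to $\rho_k$.
Equality holds when the first components of the $\psi_k$ are the normalized
increments of the martingale. The contribution is $O(\delta)$, so the optimal values
obey $\rho_k=\delta\sum_aF(\rho_{k_a-1})+O(\delta)$, summed over the blocks seen so far.
The law of large numbers for the times $k_a$ and Gronwall's inequality give
$\rho(t)=\int_0^tds\,e^{-(t-s)/\alpha}F(\rho(s))$ in the limit.
\end{proof}

For $\alpha\to\infty$ this is the learning curve of Kinouchi and Caticha (1992).

\subsection{Random Labels and Storage Capacity}

Now let $\ell=\frac12$, so that learning is a pure optimization problem. Let $W$ be a
Brownian motion on $[0,1]$, independent of $T$ and $\upsilon$. Consider functions $u$
of $(T,\upsilon,W)$, with conditional means $u_s=\bra u\,|\,T,\upsilon,W_{[0,s]}\ket$,
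such that
\begin{equation}
\alpha\bra u^2\ket\le1,\qquad
\alpha\bra(u-u_s)^2\ket\le1-s\quad(0\le s\le1).
\label{eq:control}
\end{equation}
Let $\cM_\alpha$ be the weak closure of the resulting laws of $(W_1+u,T)$. Martingale
controls of this kind go back to the work on incremental message passing cited in the
introduction.

\begin{corollary}
For random labels, consider learners with $M=o(N^2)$ and $|J|=1$ which make a bounded
number of passes in a fixed order. The distance from their empirical law of $(x,T)$ to
$\cM_\alpha$ tends to zero in probability. Every law in $\cM_\alpha$ is attained to any
accuracy by such learners.
\end{corollary}

\begin{proof}
Here $r_k=0$ for all $k$, by induction. Take a state in $\cA$, scaled so that $Q=1$,
and put $s_k=\sum_{j\le k}|c_j|^2$. Embed $\sum_{j\le k}c_j\cdot z_j$ as $W_{s_k}$.
Absorb $a$ and the components of the $z_j$ orthogonal to $c_j$ into the seed. Then
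$x=W_1+u$, with $u=\sum_jc_j\cdot f_j$ and $f_j$ as in section 2.3. For
$s_{k-1}\le s<s_k$ the terms with $j\le k$ are known at time $s$. By (\ref{eq:budget}),
the sum of the others has second moment at most $(1-s_k)/\alpha$, and
$\alpha\bra u^2\ket\le1$. So (\ref{eq:control}) holds, and Corollary 1 gives the first
claim.

Conversely, let $u$ satisfy (\ref{eq:control}) and let $I$ be a large power of two.
For $0\le i<I$, condition $u$ on $T$, $\upsilon$ and $W_{1/I},\ldots,W_{i/I}$. Write
this martingale as the partial sums of $y_0,\ldots,y_{I-1}$. Then $\sum_iy_i\to u$ in
$L^2$ as $I\to\infty$, and Jensen's inequality gives
\[
\alpha\sum_{i\ge l}\bra y_i^2\ket\le(I+1-l)/I\qquad(0\le l<I).
\]
Allocate the amounts $\alpha\bra y_i^2\ket$, starting from the last, to $I+1$ passes of
capacity $1/I$ each, filling the latest passes first. This yields fractions
$b_{im}\ge0$, vanishing for $m\le i$, with
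\[
\sum_mb_{im}=1,\qquad \alpha\sum_ib_{im}\bra y_i^2\ket\le1/I .
\]
Take $c_k=((IL)^{-1/2},0)$ for all $k$, and in pass $m$ take
$\psi_k=(\sqrt{\alpha I}\sum_ib_{im}y_i,0)$. For each earlier pass, the increment of
$W$ used in the $y_i$ is $\sqrt{L/(L-1)}$ times the sum of $c_j\cdot z_j$ over the other
blocks in that pass. Orthogonality of the $y_i$ and Jensen's inequality give
(\ref{eq:budget}). We obtain $Q=1+1/I$, and $x\to W_1+u$ as $I,L\to\infty$. It remains
to apply Theorem 1(b) and normalize $J$.
\end{proof}

For a margin $\kappa\in\RR$, let $\alpha_*(\kappa)$ be the supremum of the $\alpha$ for
which some law in $\cM_\alpha$ has $Tx\ge\kappa$ almost surely. The sets $\cM_\alpha$ are
compact and decrease with $\alpha$. Hence $\alpha_*(\kappa)$ is the exact threshold for
the learners of Corollary 3. Below it, for every $\ve>0$, one of them gives margin
$\kappa-\ve$ to all but a fraction $\ve$ of the examples. Above it, each violates a
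positive fraction of the constraints $Tx\ge\kappa$, with a lower bound independent of
the number of passes. This includes the non-convex problem $\kappa<0$.

For $\kappa\ge0$ the threshold can be evaluated. The first condition in
(\ref{eq:control}) requires $\alpha\bra(\kappa-z)_+^2\ket\le1$, with $z$ standard
Gaussian. For $u=T(\kappa-TW_1)_+$, the Gaussian Poincar\'e inequality gives
$\bra(u-u_s)^2\ket\le(1-s)\Phi(\kappa)$, and
$\Phi(\kappa)\le\bra(\kappa-z)_+^2\ket$ when $\kappa\ge0$. Thus
$\alpha_*(\kappa)=1/\bra(\kappa-z)_+^2\ket$, the capacity found by Gardner (1988).

\subsection{The Role of the Memory Bound}

Let $\alpha<1$, with random labels. A learner with $O(N^2\log N)$ bits can store the
inputs in one pass and return a unit vector whose fields are all $o(1)$. This state is
not in $\cA^{(1)}$. To see this, take $Q=1$ and put $b=\sum_{k>L/2}|c_k|^2$. The fields
in the first half of the blocks contain an independent Gaussian term of variance at
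least $b$. If $b$ is small, then by (\ref{eq:budget}) the fields in the second half are
nearly standard Gaussian. So the bound $o(N^2)$ in Corollary 1 cannot be raised to
$O(N^2\log N)$, in agreement with the null vector lower bound of Dagan et al (2019).

\section{Discussion}

For Gaussian examples read a bounded number of times in a fixed order, we have
identified every macroscopic state $(Q,R,P)$ available to a learner with subquadratic
memory. Locality, which dynamical theories of learning take as an assumption, turns out
to cost nothing at this level. The reason is that such a learner can hold substantial
information about the fields along only $o(N)$ directions, and two directions per step
suffice to follow the teacher and the final student. The theorem locates the state of
a learner. It does not assert that this state is self-averaging, or that $(Q,R,P)$ obey
closed equations for a given rule. Several questions remain open.

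\medskip\noindent{\em (i) Independent Sampling of Single Examples}\\
With this protocol, different time windows contain overlapping sets of examples. The
product property of section 3.2 is lost, and our proof of Theorem 1(a) does not apply.
The same is true if the learner chooses its next example.

\medskip\noindent{\em (ii) Binary Inputs}\\
We used the independence of Gaussian projections on orthogonal subspaces. Inputs in
$\{-1,1\}^N$ require a substitute for Lemma 1.

\medskip\noindent{\em (iii) Longer Times}\\
Our limits are taken at a bounded number of passes. We do not know how fast this number
may grow with $N$ before states outside $\cM_\alpha$ become accessible.

\medskip\noindent{\em (iv) Solution of the Control Problems}\\
The least training error at finite time and the threshold $\alpha_*(\kappa)$ for
$\kappa<0$ lead to variational problems which we have not solved in closed form.

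\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berthier R., Montanari A. and Nguyen P.-M. (2020), {\em Inf. Inference} {\bf 9}, 33

Celentano M., Cheng C. and Montanari A. (2021), arXiv:2112.07572

Celentano M., Montanari A. and Wu Y. (2020), arXiv:2002.12903

Coolen A.C.C. and Saad D. (1998), arXiv:cond-mat/9803062

Dagan Y., Kur G. and Shamir O. (2019), arXiv:1902.03498

El Alaoui A. and Sellke M. (2022), {\em J. Stat. Phys.} {\bf 189}, 27

Fan Z. and Wang L. (2026), arXiv:2601.21093

Gardner E. (1988), {\em J. Phys. A} {\bf 21}, 257

G\"o\"os M., Lovett S., Meka R., Watson T. and Zuckerman D. (2016),
{\em SIAM J. Comput.} {\bf 45}, 1835

G\"o\"os M., Pitassi T. and Watson T. (2017), {\em Query-to-communication lifting for
BPP}, Proc. 58th FOCS

Heimel J.A.F. and Coolen A.C.C. (2001), {\em J. Phys. A} {\bf 34}, 9009

Huang B., Sellke M. and Sun N. (2026), as described by Jo S. and Lee T.,
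arXiv:2609.02124

Javanmard A. and Montanari A. (2013), {\em Inf. Inference} {\bf 2}, 115

Kinouchi O. and Caticha N. (1992), {\em J. Phys. A} {\bf 25}, 6243

Manoel A., Krzakala F., Tramel E.W. and Zdeborov\'a L. (2017), arXiv:1706.00705

Montanari A. and Wu Y. (2022), arXiv:2201.05101

Montanari A. and Zhou K. (2024), {\em Which exceptional low-dimensional projections of
a Gaussian point cloud can be found in polynomial time?}, arXiv preprint

OpenAI (2026), {\em Memory and precision in noiseless Gaussian regression}, preprint,
github.com/openai/math

Rae H.C., Sollich P. and Coolen A.C.C. (1999), {\em J. Phys. A} {\bf 32}, 3321

Raz R. (2016), {\em Fast learning requires good memory}, Proc. 57th FOCS

Rossetti R., Nazer B. and Reeves G. (2024), arXiv:2405.08225

Sharan V., Sidford A. and Valiant G. (2019), {\em Memory-sample tradeoffs for linear
regression with small error}, Proc. 51st STOC

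\end{document}
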